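\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,mathtools,hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{On the critical sampling density of a function\\ in Gabor phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The critical density of a signal is the least $D$ such that its Gabor magnitudes on \emph{every} uniformly discrete set of lower Beurling density greater than $D$ determine it (up to a global phase) among all square integrable functions. It is known to be one for finite Hermite expansions and infinite for certain sums of two Gaussians. We show that each value in $[1,\infty]$ is taken on a dense set of signals. Our main result concerns Bargmann transforms of completely regular growth. If the directions in which the zeroes have positive density do not fit into a half-plane, the critical density is infinite. If they span a sector of opening $\beta<\pi$ and only $o(r)$ zeroes lie elsewhere, it is given by an explicit formula in terms of the indicator. It then equals one for $\beta\leq3\pi/4$ and is at most $1/\abs{\sin2\beta}$ otherwise. Both the angle and the bound are sharp.
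\end{abstract}

\paragraph{Keywords} Phase retrieval, Gabor transform, Fock space, Beurling density, indicator function, partial balayage

\section{Introduction}

We consider the recovery of an entire function from its modulus on a discrete set of which nothing is known except its density. The motivation is \emph{Gabor phase retrieval}, in which a signal $s\in L^2(\bbR)$ is to be found from the magnitude of
\[
\calG s(x,\omega):=2^{1/4}\int_\bbR s(t)\rme^{-\pi(t-x)^2-2\pi\rmi t\omega}\dd t.
\]
Write $s\sim\tilde s$ if two functions differ by a unimodular constant factor. A set $\Lambda\subset\bbR^2$ \emph{determines} $s$ if every $\tilde s\in L^2(\bbR)$ with $\abs{\calG\tilde s}=\abs{\calG s}$ on $\Lambda$ satisfies $\tilde s\sim s$. We define the \emph{critical density} of $s\neq0$ by
\[
D^*(s):=\sup\{D^-(\Lambda)\mid\Lambda\text{ is uniformly discrete and does not determine }s\},
\]
where $D^-$ is the lower Beurling density. If the phases were measured too, this number would be one for every signal.

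Wellershoff \cite{W} proved that finite linear combinations of Hermite functions are determined by every uniformly discrete set with $D^-(\Lambda)>1$. His theorem for a larger class of signals requires $\Lambda$ to have many points on two parallel rays, and he closes by observing that no density assumption can replace this geometric one. In our terms, some signals have $D^*=1$ and others have $D^*=\infty$. This prompts the question of the present paper: \emph{is there anything in between, and which feature of a signal sets its threshold?}

\subsection{Overview of the literature on sampling densities}

No subset of a family of equidistant parallel lines determines all signals \cite{AW}, and lattices fail for every other window as well \cite{GL}. Carefully designed sets do better. Grohs, Liehr and Rathmair \cite{GLR} found sets of any density above $12$ that determine all of $L^2(\bbR)$, and de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} recently found uniformly discrete sets with this property. With four suitable windows, every uniformly discrete set of lower density above two suffices \cite{SZ}.

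Much less is known about a single window and arbitrary sets. The Gaussian is determined by square lattices of density above one \cite{ABSW} and, more generally, by all sampling sets of the Fock space \cite[Theorem~2.7]{GLR}. The closest earlier result is \cite[Proposition~1 and Remark~2]{W}, which gives $D^*=1$ when the Bargmann transform is a polynomial times an exponential. We know of no earlier example with $1<D^*<\infty$.

\subsection{Main results}

We identify $s$ with its Bargmann transform $g$, an entire function in the Fock space $\calF^2$, and write $D^*(g)$ for $D^*(s)$. The \emph{indicator} of $g$ and its homogeneous extension are
\[
h_g(\theta):=\limsup_{r\to\infty}\frac{\log\abs{g(r\rme^{\rmi\theta})}}{r^2},\qquad u_g(r\rme^{\rmi\theta}):=r^2h_g(\theta).
\]
If $g$ has \emph{regular growth} in the sense of Levin and Pfluger (see Section~\ref{sec:Fock}), the cone $\Sigma(g):=\operatorname{supp}\Delta u_g$ consists of the directions around which the zeroes of $g$ have positive planar density. A closed sector $S$ \emph{essentially contains} the zeroes of $g$ if every closed sector meeting $S$ only at the origin contains $o(r)$ zeroes of modulus at most $r$.

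For a direction $\alpha\in\bbR$, we put
\begin{equation}\label{eq:delta}
\delta(g,\alpha):=\sup_{\abs{\theta-\alpha}<\pi/2}\frac{h_g(\theta)-h_g(\theta+\pi)}{\pi\cos^2(\theta-\alpha)}
\end{equation}
if $\Sigma(g)$ lies in the half-plane $\{\Re(z\rme^{-\rmi\alpha})\geq0\}$, and $\delta(g,\alpha):=\infty$ otherwise. Let $\delta(g):=\inf_\alpha\delta(g,\alpha)$.

\begin{theorem}[Main theorem; cf.~Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
Let $g\in\calF^2\setminus\{0\}$ have regular growth.
\begin{enumerate}
\item If $\Sigma(g)$ lies in no closed half-plane, then $D^*(g)=\infty$.
\item If the convex hull of $\Sigma(g)$ is a sector of opening less than $\pi$ which essentially contains the zeroes of $g$, then
\[
D^*(g)=\max\{1,\delta(g)\}<\infty.
\]
The same holds if $\Sigma(g)$ is empty and some sector of opening less than $\pi$ essentially contains the zeroes.
\end{enumerate}
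\end{theorem}

\begin{example}[Intermediate thresholds; cf.~Section~\ref{sec:applications}]\label{ex:ML}
For $0<\chi<\pi/4$,
\[
G_\chi(z):=2\sum_{n=0}^\infty\frac{\cos(n\chi)}{\Gamma(1+n/2)}z^n\qquad\text{satisfies}\qquad D^*(G_\chi)=\max\Big\{1,\frac1{\pi\cos2\chi}\Big\}.
\]
\end{example}

It follows that every value in $[1,\infty]$ is the critical density of a dense set of signals (Corollary~\ref{cor:dense}). We also find the sharp bound for $D^*$ in terms of the opening of the sector; the threshold leaves the value one at the angle $3\pi/4$ (Corollary~\ref{cor:sector}). The value one is not a matter of smoothness either: it holds for every finite sum of damped sinusoids switched on at time zero (Corollary~\ref{cor:causal}).

The mechanism is as follows. Where the zeroes of $g$ are denser than $D$, let them spread out until their density is at most $D$. On the region so covered, a competitor $f$ can be made to agree with $g$ on a lattice of density almost $D$. Elsewhere, $f/g$ has to cross the unit circle in every large disc, which forces it to approach a constant exponentially fast. This is possible in sectors narrower than a half-plane and impossible in wider ones. The number $\delta(g)$ is the density at which the spread zeroes stop fitting into a half-plane.

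Theorem~\ref{thm:main} does not compute $D^*$ for every signal. In Section~\ref{sec:necessity}, we show that neither $o(r)$ nor the strict bound on the opening can be relaxed, and that Beurling--Malliavin densities enter once they are.

\subsection{Some preliminaries on the Fock space and on indicators}\label{sec:Fock}

The Bargmann transform
\[
\calB s(z):=2^{1/4}\int_\bbR s(t)\rme^{2\pi tz-\pi t^2-\pi z^2/2}\dd t
\]
maps $L^2(\bbR)$ unitarily onto the space $\calF^2$ of entire functions that are square integrable against $\rme^{-\pi\abs z^2}$. For $z=x+\rmi\omega$ and $g=\calB s$, one has $\abs{\calG s(x,-\omega)}=\abs{g(z)}\rme^{-\pi\abs z^2/2}\leq\norm g$ \cite[Section~3.4]{Gr}. Hence $D^*(g)$ is the supremum of $D^-(\Lambda)$ over the uniformly discrete $\Lambda\subset\bbC$ on which $\abs f=\abs g$ for some $f\in\calF^2$ with $f\not\sim g$. It is invariant under rotations. On a lattice of density below one, an infinite-dimensional subspace of $\calF^2$ vanishes, and adding a suitable element of it to $g$ shows that
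\begin{equation}\label{eq:trivial}
D^*(g)\geq1.
\end{equation}

For $g\in\calF^2\setminus\{0\}$, the function $u_g$ is continuous and subharmonic, and
\begin{equation}\label{eq:indicator}
u_g(z)\leq\tfrac\pi2\abs z^2,\qquad\log\abs{g(z)}\leq u_g(z)+o(\abs z^2);
\end{equation}
see \cite[Chapter~I]{Le}. The \emph{type} of $g$ is $\tau:=\max h_g\in[0,\pi/2]$. We say that $g$ has \emph{regular growth in} an open cone $V$ if $r^{-2}\log\abs{g(r\,\cdot)}\to u_g$ in $L^1_{\mathrm{loc}}(V)$ as $r\to\infty$. For $V=\bbC$, this is the classical notion of completely regular growth with respect to the order two \cite{Az}.

A family of subharmonic functions which is locally bounded above, and whose means over the unit circle are bounded below, is precompact in $L^1_{\mathrm{loc}}$ \cite[Theorem~3.2.12]{Ho}. So regular growth follows from convergence almost everywhere. It is automatic when $\tau=0$, since every limit is then nonpositive with nonnegative circular means. Finally, suppose that $g$ has regular growth outside a sector $S$ which essentially contains its zeroes. Then $u_g$ is harmonic outside $S$, so that, for some $a\in\bbC$,
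\begin{equation}\label{eq:q}
u_g(z)=q(z):=\Re(\overline az^2),\qquad z\notin S.
\end{equation}

\subsection{Auxiliary results on holomorphic functions}

We rely on two deep results. The first is a case of the sampling theorem for weighted Fock spaces.

\begin{theorem}[{\cite[Theorem~1]{OS}; see also \cite[Theorem~A]{MMO}}]\label{thm:sampling}
Let $\varphi:\bbC\to\bbR$ be continuous with $0<c\leq\Delta\varphi\leq2\pi D$, and let $\Lambda$ be uniformly discrete with $D^-(\Lambda)>D$. Then there is $C>0$ such that
\[
\sup_{\bbC}\abs F\rme^{-\varphi}\leq C\sup_\Lambda\abs F\rme^{-\varphi}
\]
for all entire $F$ for which the left-hand side is finite.
\end{theorem}

Adding an affine function to $\varphi$ does not change $C$, as one sees on multiplying $F$ by an exponential. The second result approximates subharmonic functions by entire ones.

\begin{theorem}[Yulmukhametov \cite{Yu}]\label{thm:Yul}
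Let $u\not\equiv-\infty$ be subharmonic in $\bbC$ and of finite order. Then there are an entire function $E$ and a union $X$ of discs with finite sum of radii such that $\log\abs{E(z)}=u(z)+O(\log\abs z)$ as $z\to\infty$ outside $X$.
\end{theorem}

\subsection{Notation and terminology}

The open disc of radius $r$ around $z$ is $B_r(z)$, and $A_ru(z)$ is the mean of $u$ over it. A set is \emph{uniformly discrete} if the distances between its points are bounded below, and
\[
D^-(\Lambda):=\liminf_{r\to\infty}\inf_{z\in\bbC}\frac{\#(\Lambda\cap B_r(z))}{\pi r^2}.
\]
Sectors have their vertex at the origin, and $S_\beta:=\{r\rme^{\rmi\theta}\mid r\geq0,\ \abs\theta\leq\beta/2\}$. Zeroes are counted with multiplicity, and derivatives are taken in the sense of distributions. The symbol $\lesssim$ denotes an inequality up to a constant factor.

\section{Main results}

We first bound $D^*$ from above, then from below, and finally evaluate the bounds. All sets $\Lambda$ in this section are uniformly discrete.

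\subsection{Determining directional growth from uniformly discrete samples}

As in \cite{W}, the starting point is that samples control growth. We need a directional and a local counterpart of the theorem of Earl used there \cite[Theorem~4]{W}.

\begin{lemma}\label{lem:comparison}
Let $f,g\in\calF^2\setminus\{0\}$ satisfy $\abs f\leq\abs g$ on $\Lambda$, where $D^-(\Lambda)>D>1$. Let $v$ be continuous and homogeneous of degree two with $0\leq\Delta v\leq2\pi D$. If $u_g\leq v$, then $u_f\leq v$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$, put $v_t:=(1-t)v+t\pi D\abs z^2/2$. By \eqref{eq:indicator} and $D>1$, there are $c_t,C_t>0$ with
\begin{equation}\label{eq:vt}
\log\abs{g(z)}\leq v_t(z)-c_t\abs z^2+C_t,\qquad z\in\bbC.
\end{equation}
The set $T$ of those $t$ for which $u_f\leq v_t$ contains $1$ and is closed in $(0,1]$. Let $t\in T$ and choose $\epsilon>0$ with $D+2\epsilon/\pi<D^-(\Lambda)$. The weights $\varphi_z(\zeta):=v_t(\zeta)+\epsilon\abs{\zeta-z}^2$ differ from one another by affine functions, and $\abs f\rme^{-\varphi_z}$ is bounded by \eqref{eq:indicator}. Theorem~\ref{thm:sampling} and \eqref{eq:vt} therefore give, uniformly in $z$,
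\[
\abs{f(z)}\rme^{-v_t(z)}\lesssim\sup_{\lambda\in\Lambda}\rme^{-c_t\abs\lambda^2-\epsilon\abs{\lambda-z}^2}\leq\rme^{-c\abs z^2}
\]
for some $c>0$. Thus $u_f\leq v_t-c\abs z^2$, which shows that $T$ is also open. So $T=(0,1]$, and we let $t\to0$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $D^-(\Lambda)>D>0$. There is $C>0$ such that, for all $z\in\bbC$, $t>0$ and all holomorphic $F$ with $\abs F\leq M$ on $B_{2t}(z)$,
\[
\abs{F(z)}\leq C\Big(\sup_{\Lambda\cap B_t(z)}\abs F+M\rme^{-\pi Dt^2/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $n:=\lceil\pi Dt^2\rceil$ and let $p$ be the Taylor polynomial of $F$ at $z$ of degree $n-1$. By Cauchy's estimates, $\abs{F-p}\leq2^{1-n}M\leq2M\rme^{-\pi Dt^2/2}$ on $B_t(z)$. For $\rho:=\abs{\zeta-z}\geq t$, they give
\[
\abs{p(\zeta)}\leq2M(\rho/t)^{\pi Dt^2}\leq2M\rme^{\pi D(\rho^2-t^2)/2}.
\]
Now apply Theorem~\ref{thm:sampling} to $p$ with $\varphi(\zeta)=\pi D\abs{\zeta-z}^2/2$.
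\end{proof}

\subsection{Phase retrieval in sectors wider than a half-plane}

The next lemma says that a quotient which varies subexponentially cannot be unimodular on a set of positive lower density.

\begin{lemma}\label{lem:flat}
Let $D^-(\Lambda)>0$. Let $F,B$ be holomorphic on an open set $V$ containing discs $B_{r_n}(z_n)$ with $r_n\to\infty$, and let $\abs F=\abs B$ on $\Lambda\cap V$. Put $N_1:=F'B-FB'$ and $N_2:=FB$. Then it is impossible that both
\[
\sup_{B_{r_n}(z_n)}\log\abs{N_j}\leq o(r_n)\quad(j=1,2)\qquad\text{and}\qquad\log\abs{N_1N_2(z_n)}\geq-o(r_n).
\]
\end{lemma}

\begin{proof}
Suppose that both hold. Then $\log\abs{N_j(z_n)}\geq-o(r_n)$ for $j=1,2$. By Jensen's formula, $N_j$ has $o(r_n)$ zeroes $a$ with $\abs{a-z_n}\leq r_n/2$. By Landau's lemma \cite[Section~3.9]{Ti},
\[
\frac{N_j'(z)}{N_j(z)}=\sum_a\frac1{z-a}+o(1),\qquad z\in B_{r_n/4}(z_n).
\]
So the integral of $\abs{N_j'/N_j}$ over $B_{r_n/4}(z_n)$ is $o(r_n^2)$.

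Fix $L$ such that every disc of radius $L/4$ meets $\Lambda$. Since $B_{r_n/4}(z_n)$ contains $\gtrsim r_n^2$ disjoint discs of radius $2L$, we find among them discs $B_{2L}(\zeta_n)$ on which $N_1N_2$ has no zeroes and over which the integrals of $\abs{N_1'/N_1}+\abs{N_2'/N_2}$ tend to zero. Let $G:=N_1/N_2$, the logarithmic derivative of $F/B$. By the mean value property, $G'/G\to0$ uniformly on $B_L(\zeta_n)$. Hence $G=G(\zeta_n)(1+o(1))$ there.

Choose $\lambda_\pm\in\Lambda$ within $L/4$ of $\zeta_n\pm\frac L2\overline{G(\zeta_n)}/\abs{G(\zeta_n)}$. As $\abs{F/B}=1$ at both points,
\[
0=\Re\int_{\lambda_-}^{\lambda_+}G(z)\dd z\geq\abs{G(\zeta_n)}\big(L/2-o(1)\big),
\]
which is false for large $n$.
\end{proof}

\begin{proposition}\label{prop:sector}
Let $f,g$ be nonzero entire functions, let $\Omega_1\subset\Omega$ be open sectors of opening greater than $\pi$, and let $\epsilon\in(0,1/8)$ be such that $B_{4\epsilon\abs z}(z)\subset\Omega$ for $z\in\Omega_1$. Suppose that $g$ has $o(r)$ zeroes in $\Omega\cap B_r(0)$ and that
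\[
D^-(\Lambda)>\frac{8M}{\pi\epsilon^2},\qquad\text{where}\quad M:=\limsup_{\Omega_1\ni z\to\infty}\frac{(A_{4\epsilon\abs z}\log^+\abs{f/g})(z)}{\abs z^2}.
\]
If $\abs f=\abs g$ on $\Lambda$, then $f\sim g$.
\end{proposition}

\begin{proof}
Let $B(z):=\prod_a(1-z^2/a^2)^2$, where $a$ runs over the zeroes of $g$ in $\Omega$. As their counting function is $o(r)$, we have $\log\abs{B(z)}\leq o(\abs z)$. The function $F:=Bf/g$ is holomorphic in $\Omega$. Both $F$ and $B$ vanish at the zeroes of $g$ in $\Omega$, so $\abs F=\abs B$ on all of $\Lambda\cap\Omega$.

For $z\in\Omega_1$, the sub-mean value inequality gives $\log\abs F\leq(4M+o(1))\abs z^2$ on $B_{2\epsilon\abs z}(z)$. Apply Lemma~\ref{lem:local} with $t=\epsilon\abs z$ and $8M/(\pi\epsilon^2)<D<D^-(\Lambda)$. The second term tends to zero, and so $\log\abs{F(z)}\leq o(\abs z)$ in $\Omega_1$.

Rotate so that $\Omega_1$ is bisected by the positive axis, and define $N_1,N_2$ as in Lemma~\ref{lem:flat}. By Cauchy's estimates, there is $\vartheta\in(\pi/2,\pi)$ such that $\log\abs{N_j(1+z)}\leq o(\abs z)$ for $\abs{\arg z}\leq\vartheta$. Lemma~\ref{lem:flat}, applied to discs $B_{x/2}(x)$, shows that $\abs{N_1N_2(x)}\leq\rme^{-cx}$ for some $c>0$ and all large $x$. The Phragm\'en--Lindel\"of principle in the two sectors $0\leq\pm\arg z\leq\vartheta$ now yields
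\[
\log\abs{N_1N_2(1+r\rme^{\rmi\theta})}\leq-cr\,\frac{\sin(\vartheta-\abs\theta)}{\sin\vartheta}+o(r),\qquad\abs\theta\leq\vartheta.
\]
Since $\vartheta>\pi/2$, the function $N_1N_2$ is bounded in $\Re z\geq1$ and decays exponentially along the boundary. Its logarithmic integral diverges, so it vanishes identically. As $N_2\not\equiv0$, we obtain $N_1\equiv0$, that is, $f/g$ is constant. The constant is unimodular because $\Lambda$ has $\gtrsim r^2$ points in $\Omega\cap B_r(0)$, which cannot all be zeroes of $g$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $g\in\calF^2\setminus\{0\}$, and suppose that $S_\beta$ essentially contains the zeroes of $g$, where $\beta<\pi$.
\begin{enumerate}
\item $D^*(g)$ is bounded by a constant depending only on $\beta$.
\item If $g$ has regular growth outside $S_\beta$, then $D^*(g)\leq\max\{1,\delta(g,\alpha)\}$ whenever $\abs\alpha\leq(\pi-\beta)/2$.
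\end{enumerate}
\end{theorem}

\begin{proof}
Let $f\in\calF^2$ satisfy $\abs f=\abs g$ on $\Lambda$, where $D^-(\Lambda)>0$. As just observed, $g$ cannot vanish on $\Lambda$, so $f\neq0$.

1. Choose $\Omega_1$, $\Omega$ and $\epsilon$ as in Proposition~\ref{prop:sector}, depending only on $\beta$, with $\overline\Omega\cap S_\beta=\{0\}$. The means of $\log^+\abs f$ and $\log^+\abs g$ over $\abs z=r$ are at most $\pi r^2/2+O(1)$. By Jensen's formula, so are those of $\log^+\abs{1/g}$. Hence $M\leq C\epsilon^{-2}$ with an absolute constant $C$, and the proposition applies once $D^-(\Lambda)>8C/(\pi\epsilon^4)$.

2. Let $d:=\max\{1,\delta(g,\alpha)\}<D<D^-(\Lambda)$ and put $p:=\sqrt d\,\rme^{\rmi\alpha}$. The function $q$ in \eqref{eq:q} is even. So, on $S_\beta$, we have $\Re(z\overline p)\geq0$ and, by \eqref{eq:delta}, $u_g(z)-q(z)\leq\pi(\Re z\overline p)^2$. For small $\eta>0$, the numbers $p_\pm:=p+\eta\rme^{\pm\rmi\eta}$ are linearly independent over $\bbR$, satisfy $\abs{p_\pm}^2\leq D$, and satisfy $\Re(z\overline{p_\pm})\geq\Re(z\overline p)$ on $S_\beta$. Consequently,
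\[
u_g(z)\leq v_\pm(z):=q(z)+\pi\max\{0,\Re z\overline{p_\pm}\}^2,\qquad z\in\bbC,
\]
and $0\leq\Delta v_\pm\leq2\pi D$. Lemma~\ref{lem:comparison} gives $u_f\leq v_\pm$.

The union $V$ of the half-planes $\{\Re z\overline{p_\pm}<0\}$ is a sector of opening greater than $\pi$ which is disjoint from $S_\beta$. On $V$, we have $u_f\leq q=u_g$, and thus
\[
\log^+\abs{f/g}\leq\abs[\big]{u_g-\log\abs g}+o(\abs z^2).
\]
Choose $\Omega_1$, $\Omega$ and $\epsilon$ with $\overline\Omega\subset V\cup\{0\}$. Regular growth implies $M=0$, and Proposition~\ref{prop:sector} gives $f\sim g$.
\end{proof}

\subsection{Main result: Counterexamples below the critical density}

The spreading of zeroes described in the introduction is the \emph{partial balayage} of potential theory \cite{GS}. We prove the few properties that we need. Fix $D>1$. Given $u$, let $\calM(u)$ be the set of all $\psi\geq u$ for which $\psi-\pi D\abs z^2/2$ is superharmonic in $\bbC$.

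\begin{lemma}\label{lem:balayage}
Let $g\in\calF^2$ with $\norm g=1$, and let $u$ be $\log\abs g$ or $u_g$. Then $\calM(u)$ has a least element $\psi$. It is continuous, $\psi\leq\pi\abs z^2/2$ and $0\leq\Delta\psi\leq2\pi D$. Moreover, $\Delta\psi=2\pi D$ on the open set $\{\psi>u\}$.
\end{lemma}

\begin{proof}
The set $\calM(u)$ contains $\pi\abs z^2/2$, and its elements are bounded below by $A_1u-\pi D/4$. Let $\psi$ be the lower semicontinuous regularisation of their infimum. Then $\psi-\pi D\abs z^2/2$ is superharmonic by the Brelot--Cartan theorem, and $\psi\geq u$ because $u$ is continuous as a map into $[-\infty,\infty)$. So $\psi$ is the least element.

Since $A_t\psi\geq A_tu\geq u$, we have $A_t\psi\in\calM(u)$. Therefore
\[
\psi\leq A_t\psi\leq\psi+\pi Dt^2/4,\qquad t>0.
\]
Letting $t\to0$ shows that $\psi$ is continuous and that $0\leq\Delta\psi\leq2\pi D$. On a sufficiently small disc around a point where $\psi>u$, the Poisson modification of $\psi-\pi D\abs z^2/2$ produces another element of $\calM(u)$. By minimality, $\psi-\pi D\abs z^2/2$ is harmonic there.
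\end{proof}

\begin{theorem}\label{thm:lower}
If $g\in\calF^2\setminus\{0\}$ has regular growth, then $D^*(g)\geq\max\{1,\delta(g)\}$.
\end{theorem}

\begin{proof}
By \eqref{eq:trivial}, we may assume that $\delta(g)>1$. Normalise $\norm g=1$ and fix
\[
1<D_1<D_2<D<\delta(g).
\]
We will construct $E\in\calF^2$ and $\Lambda$ with $D^-(\Lambda)\geq D_1$ such that $E/g$ is not constant and $\abs{g+E}=\abs g$ on $\Lambda$. Let $\psi$ and $v$ be the least elements of $\calM(\log\abs g)$ and $\calM(u_g)$, and put
\[
U:=\{\psi>\log\abs g\},\qquad\sigma:=\Delta\psi,\qquad\sigma_0:=\Delta v.
\]

\emph{Step 1: The spread zeroes meet every half-plane.} By minimality, $v$ is homogeneous of degree two, so $\sigma_0$ is a function of the argument only. We claim that
\begin{equation}\label{eq:weak}
\sigma(r\,\cdot)\to\sigma_0\quad\text{weak-$*$ in $L^\infty(\bbC)$ as }r\to\infty.
\end{equation}
Indeed, \eqref{eq:vt} shows that $v_t+C_t\in\calM(\log\abs g)$, whence $\psi\leq v_t+C_t$ for all $t\in(0,1]$. So every $L^1_{\mathrm{loc}}$-limit $\tilde v$ of the precompact family $r^{-2}\psi(r\,\cdot)$ satisfies $\tilde v\leq v$. On the other hand, $0\leq\Delta\tilde v\leq2\pi D$, and $\tilde v\geq u_g$ by regular growth. Hence $\tilde v\in\calM(u_g)$ and $\tilde v=v$. As $\sigma$ is bounded, \eqref{eq:weak} follows.

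Suppose that $\sigma_0$ vanishes on an open half-plane, say on $\Re z<0$. There, $v=u_g$ by Lemma~\ref{lem:balayage}, and $v$ equals a harmonic quadratic form $q$. The function $H(\theta):=(v-q)(\rme^{\rmi\theta})$ solves $H''+4H=\sigma_0$. So, for $-\pi/2\leq\theta\leq0$,
\[
h_g(\theta)-h_g(\theta+\pi)\leq H(\theta)=\frac12\int_{-\pi/2}^\theta\sin(2\theta-2t)\,\sigma_0(t)\dd t\leq\pi D\cos^2\theta.
\]
The same bound holds for $0\leq\theta\leq\pi/2$ by symmetry. This contradicts $D<\delta(g)$. The support of $\sigma_0$ therefore meets every open half-circle. By compactness, it contains finitely many angles $\theta_j$ which cut the circle into arcs shorter than $\pi$.

\emph{Step 2: A steep potential.} Choose $\gamma\in(1,2)$ such that all these arcs are shorter than $\pi/\gamma$. On an arc with midpoint $\mu$ and length $\ell$, put
\[
k_0(\theta):=\frac{\cos\gamma(\theta-\mu)}{\cos(\gamma\ell/2)}\geq1.
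\]
Then $k_0''+\gamma^2k_0$ is a positive combination of point masses at the $\theta_j$. It is a weak limit of measures $b\sigma_0\dd\theta$ with $b\geq0$ continuous. Since $\gamma$ is not an integer, $k\mapsto k''+\gamma^2k$ is inverted on the circle by convolution with a continuous kernel. So we can fix $b$ such that the periodic solution of $k''+\gamma^2k=b\sigma_0$ satisfies $k\geq1/2$.

Let $\nu(\zeta):=\abs\zeta^{\gamma-2}b(\arg\zeta)\sigma(\zeta)$ for $\abs\zeta>R_0$ and $\nu(\zeta):=0$ otherwise, where $R_0$ is so large that $\nu\leq(1-D_2/D)\sigma$. Integrating with respect to area, define
\[
w(z):=\frac1{2\pi}\int_\bbC K(z,\zeta)\nu(\zeta)\dd\zeta,\qquad K(z,\zeta):=\log\abs[\Big]{1-\frac z\zeta}+\Re\frac z\zeta,
\]
so that $\Delta w=\nu$. Because $1<\gamma<2$, the functions $K(z,\zeta)\abs\zeta^{\gamma-2}$ and $\nabla_zK(z,\zeta)\abs\zeta^{\gamma-2}$ are integrable in $\zeta$, and they form a compact subset of $L^1(\bbC)$ as $z$ ranges over the unit circle. By \eqref{eq:weak}, $r^{-\gamma}w(r\,\cdot)$ and its gradient thus converge uniformly on that circle. The limit potential is homogeneous of degree $\gamma$ with Laplacian $\abs z^{\gamma-2}b\sigma_0$, so it equals $\abs z^\gamma k(\arg z)$. For large $\abs z$, we conclude that
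\begin{equation}\label{eq:steep}
w(z)\geq\tfrac14\abs z^\gamma,\qquad\partial_rw(z)\geq\tfrac14\abs z^{\gamma-1},\qquad\abs{\nabla w(z)}\lesssim\abs z^{\gamma-1}.
\end{equation}

\emph{Step 3: The function $E$.} Let $\Gamma$ be the square lattice of density $D_2$, let $Q$ be its fundamental square centred at the origin, and let $\Gamma_U:=\{\lambda\in\Gamma\mid\lambda+Q\subset U\}$. By the fourfold symmetry of $Q$,
\[
P_0(z):=\log\abs z-D_2\int_Q\log\abs{z-\zeta}\dd\zeta=O(\abs z^{-4}),\qquad z\to\infty.
\]
Hence $P:=\sum_{\lambda\in\Gamma_U}P_0(\cdot-\lambda)$ is bounded above, and it is bounded on every set at positive distance from $\Gamma$. Now $\Delta(\psi-w)\geq(D_2/D)\sigma$, which is nonnegative and equals $2\pi D_2$ on $U$. So $\psi-w+P$ is subharmonic, and its Riesz measure has a unit mass at each point of $\Gamma_U$.

Let $E_1$ be the canonical product of $\Gamma_U$. Then $\psi-w+P-\log\abs{E_1}$ is subharmonic, and it has finite order since the circular means of its positive part grow polynomially. We apply Theorem~\ref{thm:Yul} to it and multiply the result by $E_1$. This gives an entire function $E$ which vanishes on $\Gamma_U$ and satisfies
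\begin{equation}\label{eq:E}
\log\abs{E(z)}=\psi(z)-w(z)+P(z)+O(\log\abs z),\qquad z\notin X.
\end{equation}
The sum of the radii of the discs of $X$ that meet $\{\abs z>R\}$ tends to zero as $R\to\infty$. So every large $z$ is the centre of a circle of radius less than one which avoids $X$. By the maximum principle, \eqref{eq:steep} and $\gamma>1$, we get $\log\abs{E(z)}\leq\pi\abs z^2/2-\abs z^\gamma/5$ for large $z$. Thus $E\in\calF^2$. Put $m:=E/g$.

\emph{Step 4: Near the complement of $U$, the set $\{\abs{1+m}=1\}$ is very dense.} Let $\rho:=\rme^{-\pi D/2}/8$. We claim the following: for each $\eta>0$ and all sufficiently large $z_0\notin U$, every disc $B_\eta(\zeta)\subset B_\rho(z_0)$ contains a point at which $\abs{g+E}=\abs g$.

The function $\varphi:=\psi-\log\abs g$ is nonnegative and vanishes at $z_0$. By Jensen's formula,
\[
0\leq\frac1{2\pi}\int_0^{2\pi}\varphi(z_0+t\rme^{\rmi\theta})\dd\theta\leq\frac{\pi Dt^2}2-\sum_{g(a)=0}\log^+\frac t{\abs{a-z_0}}.
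\]
With $t=1$, this shows that $g$ has no zeroes in $B_{8\rho}(z_0)$, so that $m$ is holomorphic and $\varphi$ is subharmonic there. With $t=4\rho$ and Poisson's formula, it gives $0\leq\varphi\leq3\pi D/2$ on $B_{2\rho}(z_0)$. By \eqref{eq:E},
\begin{equation}\label{eq:m}
\log\abs m=-w+P+O(\log\abs{z_0})\quad\text{on }B_{2\rho}(z_0)\setminus X.
\end{equation}
The maximum principle on a circle avoiding $X$ yields $\abs m\leq1/2$ on $B_\rho(z_0)$ for large $z_0$.

Choose $\eta'>0$ so small that the $\eta'$-neighbourhood of $\Gamma$ covers less than a quarter of any disc of radius $\eta/4$. Far from the origin, the same holds for $X$. So there is $z\in B_{\eta/4}(\zeta)$ such that both $z$ and $z':=z+\eta\zeta/(4\abs\zeta)$ avoid these two sets. By \eqref{eq:steep} and \eqref{eq:m},
\begin{equation}\label{eq:oscillation}
\log\abs{m(z)}-\log\abs{m(z')}\geq\frac\eta{20}\abs{z_0}^{\gamma-1}-O(\log\abs{z_0}),
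\end{equation}
which tends to infinity with $z_0$. If $\abs{1+m}\neq1$ throughout $B_\eta(\zeta)$, then $\log(1+m)$ maps this disc into the right or the left half-plane, and so does its reciprocal. By the Schwarz lemma, the values of $\abs{\log(1+m)}$ on $B_{\eta/2}(\zeta)$ are then comparable up to an absolute constant. So are those of $\abs m$, since $\abs m\leq1/2$. This contradicts \eqref{eq:oscillation} and proves the claim.

\emph{Step 5: The set $\Lambda$.} Tile the plane by squares $T$ of side $L$, and let $T'$ be the concentric square of side $L-4$. Take $L$ so large that each $T'$ contains at least $D_1L^2$ of the squares $\lambda+Q$, $\lambda\in\Gamma$. Then take $\eta$ so small that a disc of radius $\rho$ contains at least $D_1L^2$ discs of radius $\eta$ at mutual distances at least $\eta$.

If $T'\subset U$, we select the points of $\Gamma_U\cap T'$, at which $E$ vanishes. Otherwise, we choose $z_0\in T'\setminus U$ and select one point from each of the small discs in $B_\rho(z_0)$ by Step~4. This works for all but finitely many tiles, which we discard. The selected points form a uniformly discrete set $\Lambda$ with $D^-(\Lambda)\geq D_1$ on which $\abs{g+E}=\abs g$.

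Finally, the complement of $U$ is unbounded. Otherwise, the circular means of $\psi$ would grow like $\pi Dr^2/2$, contrary to $\psi\leq\pi\abs z^2/2$. So \eqref{eq:oscillation} shows that $m$ is not constant, and $g+E\not\sim g$. As $D_1<\delta(g)$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first case, $\delta(g)=\infty$ and Theorem~\ref{thm:lower} applies. In the second, rotate the sector to $S_\beta$. If it is the convex hull of $\Sigma(g)$, then $\delta(g,\alpha)$ can only be finite for $\abs\alpha\leq(\pi-\beta)/2$ (modulo $2\pi$), and $\delta(g,0)$ is finite by \eqref{eq:q}. If $\Sigma(g)$ is empty, then $\delta(g,\alpha)=0$ for all $\alpha$. Either way, the bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} coincide.
\end{proof}

\subsection{The critical angle and applications to Gabor phase retrieval}\label{sec:applications}

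We first verify Example~\ref{ex:ML}. The Mittag-Leffler function
\[
\mathcal E(z):=\sum_{n=0}^\infty\frac{z^n}{\Gamma(1+n/2)}=\rme^{z^2}\operatorname{erfc}(-z)
\]
satisfies $\mathcal E(z)=2\rme^{z^2}\mathbf 1_{\{\Re z>0\}}-1/(\sqrt\pi z)+O(\abs z^{-3})$ as $z\to\infty$ \cite[Section~7.12]{NIST}, and $G_\chi(z)=\mathcal E(\rme^{\rmi\chi}z)+\mathcal E(\rme^{-\rmi\chi}z)$. Put $\beta:=2\chi+\pi/2<\pi$. The expansion shows that $G_\chi\in\calF^2$ has regular growth with indicator
\[
h(\theta)=\cos2(\abs\theta-\chi)\quad\text{for }\abs\theta\leq\beta/2,\qquad h(\theta)=0\quad\text{for }\beta/2\leq\abs\theta\leq\pi.
\]
It also shows that each closed sector meeting $S_\beta$ only at the origin contains finitely many zeroes. The convex hull of $\Sigma(G_\chi)$ is $S_\beta$, so Theorem~\ref{thm:main} applies. With $t=\tan\abs\theta$,
\[
\frac{\cos2(\abs\theta-\chi)}{\cos^2\theta}=(1-t^2)\cos2\chi+2t\sin2\chi\leq\frac1{\cos2\chi},
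\]
with equality at $\theta=\pm2\chi$. Turning the half-plane decreases the denominator in \eqref{eq:delta} at one of these two angles. Hence
\begin{equation}\label{eq:ML}
\delta(G_\chi)=\delta(G_\chi,0)=\frac1{\pi\cos2\chi}.
\end{equation}

\begin{corollary}\label{cor:dense}
For every $D\in[1,\infty]$, the signals with $D^*(s)=D$ are dense in $L^2(\bbR)$.
\end{corollary}

\begin{proof}
The nonzero polynomials $p$ are dense in $\calF^2$ and have $D^*(p)=1$. For $1<D<\infty$, choose $\chi$ with $\pi\cos2\chi=1/D$. The discussion above applies equally to $p+\epsilon G_\chi$ for every $\epsilon>0$, so these functions have critical density $D$. Finally, $p+\epsilon\cosh z^2\in\calF^2$ has regular growth with indicator $\abs{\cos2\theta}$, and its critical density is infinite by the first part of Theorem~\ref{thm:main}.
\end{proof}

Next, we maximise the critical density over all indicators compatible with a given sector.

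\begin{corollary}\label{cor:sector}
Let $g\in\calF^2\setminus\{0\}$ have type $\tau$. Suppose that a sector of opening $\beta<\pi$ essentially contains the zeroes of $g$, and that $g$ has regular growth outside it. If $\beta\leq3\pi/4$, then $D^*(g)=1$. If $\beta>3\pi/4$, then
\begin{equation}\label{eq:angle}
D^*(g)\leq\max\Big\{1,\frac{2\tau}{\pi\abs{\sin2\beta}}\Big\}\leq\frac1{\abs{\sin2\beta}}.
\end{equation}
For all $\beta\in(3\pi/4,\pi)$ and $\tau\in(0,\pi/2)$, the first bound in \eqref{eq:angle} is attained.
\end{corollary}

\begin{proof}
After rotating and enlarging the sector, it suffices to prove \eqref{eq:angle} for $S_\beta$ with $3\pi/4\leq\beta<\pi$. Let $a$ be as in \eqref{eq:q}. The function $\tilde h(\vartheta):=h_g(\vartheta/2)$, $\abs\vartheta\leq\pi$, equals $\Re(a\rme^{-\rmi\vartheta})$ for $\beta\leq\abs\vartheta\leq\pi$. Its $2\pi$-periodic extension therefore satisfies $\tilde h''+\tilde h\geq0$, and so it is the supporting function of a compact convex set $I$. This set contains $a$ and lies both in the disc $\abs z\leq\tau$ and in the angle $a+S_{2\beta-\pi}$.

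Fix $\tau'>\tau$, and let the sides of this angle meet the circle $\abs z=\tau'$ at $b_\pm$. The closed disc circumscribed about $a,b_+,b_-$ has diameter
\[
d=\frac{\abs{b_+-b_-}}{\sin(2\beta-\pi)}\leq\frac{2\tau'}{\abs{\sin2\beta}}.
\]
Because $\abs a<\tau'$, it contains the part of $B_{\tau'}(0)$ beyond the chord $[b_-,b_+]$, and hence it contains $I$. Write its centre as $a+\frac d2\rme^{2\rmi\alpha}$ with $\abs\alpha\leq\pi/2$. The chords $[a,b_\pm]$ make acute angles with the diameter at $a$, so $\abs{2\alpha}<\pi-\beta$. Comparing supporting functions gives
\[
h_g(\theta)-q(\rme^{\rmi\theta})\leq\tfrac d2\big(1+\cos2(\theta-\alpha)\big)=d\cos^2(\theta-\alpha),\qquad\abs\theta\leq\beta/2,
\]
and the left-hand side vanishes in all other directions. Thus $\delta(g,\alpha)\leq d/\pi$. Apply Theorem~\ref{thm:upper} and let $\tau'\to\tau$.

For equality, let $\chi:=\beta/2-\pi/4\in(\pi/8,\pi/4)$, $c:=(\tau/\sin2\chi)^{1/2}$ and
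\[
g(z):=\rme^{-c^2z^2\cos2\chi}\,G_\chi(cz).
\]
Its indicator is $\tau\abs{\sin2\theta}$ for $\abs\theta\leq\beta/2$ and $-\tau\cot2\chi\cos2\theta$ otherwise. So $g$ has type $\tau$ and belongs to $\calF^2$. The Gaussian factor does not affect \eqref{eq:delta}, and \eqref{eq:ML} gives $\delta(g)=c^2/(\pi\cos2\chi)=2\tau/(\pi\abs{\sin2\beta})$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

In particular, $D^*(g)=1$ for every $g$ of order less than two whose zeroes are essentially contained in a sector of opening less than $\pi$, such as $1/\Gamma$ or the Airy function. The next application is stated in the time domain.

\begin{corollary}\label{cor:causal}
Let $s\in L^2(\bbR)\setminus\{0\}$ vanish on $(-\infty,0)$. Suppose that its restriction to $(0,\infty)$ extends holomorphically to a neighbourhood of $S_{2\epsilon}$ for some $\epsilon>0$, with $\abs{s(t)}\lesssim\rme^{C\abs t}$ on $S_{2\epsilon}$. Then $s$ is determined by every uniformly discrete set with $D^-(\Lambda)>1$.
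\end{corollary}

\begin{proof}
We may assume that $\epsilon<\pi/4$. Let $k$ be the order of vanishing of the extension at the origin. In
\[
g(z):=\calB s(z)=2^{1/4}\rme^{-\pi z^2/2}\int_0^\infty s(t)\rme^{-\pi t^2+2\pi tz}\dd t,
\]
the path can be turned to $\arg t=\pm\epsilon$. By Watson's lemma, the integral is asymptotic to $cz^{-k-1}$ with $c\neq0$, uniformly outside $S_{\pi-\epsilon}$. There, $g$ thus has finitely many zeroes and regular growth, with $h_g(\theta)=-\frac\pi2\cos2\theta$. For $\abs\theta<\pi/2$, it follows that
\[
h_g(\theta)-h_g(\theta+\pi)\leq\tfrac\pi2(1+\cos2\theta)=\pi\cos^2\theta.
\]
So $\delta(g,0)\leq1$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{On the necessity of the constraints on the zeroes}\label{sec:necessity}

For $\kappa>0$, the functions $\sin(\pi/4\pm\kappa z)$ have equal moduli on a family of equidistant parallel lines \cite{AW,W}, and such a family contains lattices of arbitrarily large density. Hence
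\[
D^*\big(g(z)\sin(\pi/4+\kappa z)\big)=\infty
\]
for every $g\in\calF^2\setminus\{0\}$ of type less than $\pi/2$. The sine changes neither the indicator nor the regularity of growth, and it adds only about $2\kappa r/\pi$ zeroes of modulus at most $r$. So, in the definition of essential containment, $o(r)$ cannot be replaced by $\epsilon r$ for any $\epsilon>0$. Taking $g=1$ shows that the opening $\pi$ cannot be allowed either.

In this borderline case, even the asymptotic density of the zeroes does not decide the matter. A uniformly discrete set $Z\subset\bbR$ carries a nonzero finite measure whose Fourier transform vanishes on an interval if and only if its interior Beurling--Malliavin density is positive \cite{MP}.

\begin{proposition}\label{prop:BM}
Let $g\neq0$ be of finite exponential type with simple zeroes forming a uniformly discrete set $Z\subset\bbR$. If $Z$ has interior Beurling--Malliavin density zero, then $D^*(g)=1$.
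\end{proposition}

\begin{proof}
Let $f\in\calF^2$ satisfy $\abs f=\abs g$ on $\Lambda$, where $D^-(\Lambda)>1$. Then $f\neq0$, and Lemma~\ref{lem:comparison} with $v=0$ gives $u_f\leq0$. For large $R$, the function $\varphi:=A_R\log\abs g$ satisfies $0\leq\Delta\varphi\leq\pi$ and
\[
0\leq\varphi(z)-\log\abs{g(z)}\leq C+\log^+\frac1{\operatorname{dist}(z,Z)}.
\]
Moreover, $\varphi(z)\geq-o(\abs z^2)$ by Hadamard's lower bound for canonical products. Theorem~\ref{thm:sampling} with the weights $\varphi+\frac\pi4\abs{\cdot-z}^2$ gives $\abs f\lesssim\rme^\varphi$. So $F:=f/g$ satisfies $\abs{F(z)}\lesssim1+1/\operatorname{dist}(z,Z)$.

In particular, $F$ and $F'$ are bounded for $y:=\Im z\geq1$. By Lemma~\ref{lem:flat} with $B=1$, the product $FF'$ decays exponentially on the positive imaginary axis. By Phragm\'en--Lindel\"of, $\abs{(F^2)'}\lesssim\rme^{-2cy}$ for some $c>0$ and all $y\geq1$. As $\abs F=1$ on $\Lambda\setminus\bbR$, it follows that $\abs{F-c_0}\lesssim\rme^{-2cy}$ there for a unimodular constant $c_0$. Away from $Z$, the function
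\[
m(z):=(F(z)-c_0)\,\rme^{-\rmi cz}\,\frac{\sin^2(cz/4)}{z^2}
\]
is therefore $O((1+\abs z)^{-2}\rme^{-c\abs y/2})$. Its poles are simple, its residues $r_a$ are summable, and the residue theorem gives $\sum_{a\in Z}r_a\rme^{\rmi ta}=0$ for $\abs t\leq c/2$. By the result quoted above, all $r_a$ vanish. So $m$ is entire and tends to zero at infinity, whence $F=c_0$.
\end{proof}

For instance, remove from the zeroes of $\sin\pi z$ those in the intervals $\pm[2^j,2^j(1+j^{-1/2})]$, $j\geq2$. The removed set has density zero, but the gaps are long in the sense of Beurling and Malliavin because $\sum1/j=\infty$. The critical density of the corresponding symmetric product is thus one, whereas that of $\sin\pi z$ is infinite. We do not know whether the converse of Proposition~\ref{prop:BM} holds.

\end{document}
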